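\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calD}{\mathcal{D}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{One-Dimensional Global Optimization within a Constant Factor of Bayes-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a one-dimensional function with a Markov prior, the Bayes-optimal sampling policy can be computed efficiently when the reward is a sum over locations and each sample has a cost. The reward in global optimization is a maximum, and the underlying decomposition fails. We give a substitute for it that needs one more state variable. From it we derive a polynomial-time policy that, for every Markov prior with values in $[0,1]$, uses $O(T/\epsilon)$ samples to come within $\epsilon$ of the Bayes-optimal value for $T$ samples. If budgets hold in expectation, $O(T\log(1/\epsilon))$ samples suffice. The constants are absolute. No fixed depth of lookahead has such a guarantee, and under the exponential time hypothesis the constant factor in the budget cannot be brought arbitrarily close to one.
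\end{abstract}

\section{Introduction}

We study how to choose evaluation points in order to find a large value of an expensive function of one variable, drawn from a Markov prior. We show that the Bayes-optimal value is bounded by a product formula that is cheap to compute. We then construct a policy that attains this bound at the price of a constant factor in sampling effort.

Bayesian optimization began with this problem, in Kushner's work on the Wiener process \cite{Kus64}. Its optimal policy solves a dynamic program whose state is the entire set of observations. Practical methods therefore look one or a few steps ahead \cite{WF19,J20}, or use an index that would be optimal if the function values were independent \cite{X24,ST25}. How much they lose is usually unknown, because the optimum is out of reach.

Cashore, Kumarga and Frazier \cite{CKF16} identified a setting in which it is within reach. They require one dimension, a Markov prior, a reward that is additive across locations, and either a cost per sample or a budget that holds in expectation. The value function is then a sum over the gaps between observations. Krause and Guestrin \cite{KG09} had used a related decomposition for additive rewards on chains. Additivity covers feasibility determination, but it excludes optimization, where all gaps compete for a single prize.

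We keep the first two assumptions and remove the other two. For every Markov prior we obtain the following.
\begin{itemize}
\item With a cost $c$ per sample, a dynamic program with a $5$-dimensional state yields a policy that stops only when no way of continuing is worth its cost, and that gains at least $c/38$ per sample on average (Theorems \ref{decomp} and \ref{main}).
\item With a hard budget of $s$ samples, a polynomial-time policy falls short of any $T$-sample policy by at most $456\,T/s$ in expectation (Theorem \ref{hard}).
\item With an expected budget of $s$ samples, we obtain a fraction $1-e^{-s/(76T)}$ of the optimal improvement for expected budget $T$ (Theorem \ref{expected}).
\item For a nonnegative function, the expected sum of the sampling cost and the smallest value found can be minimized to within a constant factor in polynomial time (Corollary \ref{pandora}).
\end{itemize}
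The constants do not depend on the prior, the horizon or the discretization. We have not optimized them.

We also show that some loss is unavoidable. Under the exponential time hypothesis, coming within a certain fixed $\epsilon_0$ of the optimum with $(1+\epsilon_0)T$ samples takes nearly as long as searching the full decision tree (Theorem \ref{eth}). Lookahead of fixed depth, for its part, can fail with any number of extra samples (Proposition \ref{lookahead}).

To our knowledge, no efficient policy for global optimization was previously known to compete with the Bayes-optimal policy over all Markov priors. Existing analyses bound the error under particular priors, such as Brownian motion \cite{CHH17,GVM18} or other Gaussian processes \cite{Tak26}. Guarantees of the same shape as Theorem \ref{expected} hold for greedy policies under adaptive submodularity \cite{GK11}, but that property fails here, since one observation can make another more valuable. Work on Pandora's box with correlated values either compares with a restricted class of policies \cite{CGTTZ20}, or takes the prior as an explicit list of scenarios or a mixture of a few product measures \cite{CGMT23}. A Markov chain has exponentially many paths.

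Our upper bound builds on index theory. Replacing a costly alternative by a free random prize is a way of analyzing Weitzman's problem \cite{Wei79,KWW16}. When each alternative is a decision process, the corresponding formula is Whittle's integral \cite{Whi80}, which is an upper bound \cite{BS13}; see \cite{CCHS24,BLW25} for approximation algorithms in that setting. Those results concern a fixed collection of independent alternatives. Alternatives that branch admit an index policy if there is no choice about how they branch \cite{KO03}. A gap has both features: sampling splits it, and we choose where. A constant-factor loss at each split would compound, while always splitting at the midpoint can cost a factor that grows with the resolution of the grid. We apply Whittle's integral recursively and prove that a free observation never lowers it on average. A potential function then lets us pay the constant factor only once.

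Section \ref{problem} states the problem. Section \ref{results} contains the decomposition and the policy, and Section \ref{budget} applies them to budget constraints. Section \ref{lower} gives the lower bounds, and Section \ref{conclusion} concludes.

\section{Problem Description}\label{problem}

Let $Y=(Y_1,\dots,Y_n)$ be a Markov chain on $K$ states, not necessarily homogeneous, specified by its initial distribution and transition matrices. We call $1,\dots,n$ \emph{sites}. A process on an interval takes this form once its domain and range are discretized, as they are in the algorithm of \cite{CKF16}. The numbers $n$ and $K$ will affect only running times.

Sampling site $x$ reveals $Y_x$. The \emph{value} of the site is $u(Y_x)$, for a given function $u$ from states to $[0,1]$. In ordinary maximization $u$ is the identity. Other choices allow the state to carry further observed quantities, such as derivatives.

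A \emph{history} $H$ is a set of observations $(x,Y_x)$ that has positive probability. Every history includes two dummy sites, $0$ and $n+1$, with known states and value $0$. Let $y(H)$ be the largest value in $H$. A \emph{gap} is a pair of neighboring observations, and $\calG(H)$ is the set of gaps of $H$. We write $x\in g$ if $x$ lies strictly between the two sites of $g$. By the Markov property, the interiors of the gaps are independent given $H$, and the law of each depends only on that gap.

A \emph{policy} $\pi$, possibly randomized, starts from a history, samples unobserved sites one at a time, and eventually stops. Let $\tau^\pi$ be the number of samples it takes and $y^\pi$ the largest value in its final history. When we compare two policies, we run them on the same realization of $Y$ with independent randomization. The cost-per-sample, expected-budget and hard-budget values are
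\begin{align*}
V(H,c)&=\max_\pi\ \bbE[y^\pi-c\tau^\pi\mid H],\\
V_1(H,T)&=\max\{\bbE[y^\pi\mid H]:\ \bbE[\tau^\pi\mid H]\le T\},\\
V_2(H,T)&=\max\{\bbE[y^\pi\mid H]:\ \tau^\pi\le T\text{ almost surely}\}.
\end{align*}
These are the three settings of \cite{CKF16}, with the maximum in place of an additive reward. We omit $H$ when it contains only the dummy sites.

We write $\vee$ for the maximum. For $t\in[0,1]$ and any random variable $X$ with values in $[0,1]$,
\begin{equation}\label{tail}
\bbE[t\vee X]=t+\int_t^1\bbP(X>z)\,dz.
\end{equation}

\section{Main Results for the Cost-Per-Sample Case}\label{results}

Fix $c>0$. Let $\calL$ consist of $0$, $1$, the values of $u$, and the multiples of $c/100$ in $[0,1]$. We call its elements \emph{levels}, and write $t^-$ and $t^+$ for the levels immediately below and above $t$.

To each gap $g$ we attach an auxiliary $\calL$-valued random variable $Z_g$, its \emph{surrogate}. Its law is defined by induction on the length of $g$. For $x\in g$, draw $Y_x$ from its conditional law in $g$, which splits $g$ into two gaps $g'$ and $g''$. Then draw their surrogates independently, and set
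\[
X_{g,x}=u(Y_x)\vee Z_{g'}\vee Z_{g''}.
\]
The law of $Z_g$ is determined by
\begin{equation}\label{recursion}
\bbE[t\vee Z_g]=W_g(t):=\max\Big\{t,\ \max_{x\in g}\bbE[t\vee X_{g,x}]-c\Big\},\qquad t\in\calL.
\end{equation}
To see that such a law exists, note that as a function on $[0,1]$, $W_g$ is convex with slopes in $[0,1]$, and $W_g(1)=1$. We may therefore take $\bbP(Z_g\le t)=(W_g(t^+)-W_g(t))/(t^+-t)$ at each level $t<1$. A gap with no interior sites has $Z_g=0$.

Let $f_g(t)=\bbP(Z_g>t)$, and let $x(g,t)$ be a site attaining the inner maximum in (\ref{recursion}). Surrogates of the different gaps of a history are always taken to be independent. We call $H$ \emph{settled} if $f_g(y(H))=0$ for all $g\in\calG(H)$.

\begin{thm}\label{decomp}
For every history $H$,
\begin{equation}\label{product}
V(H,c)\le U(H):=\bbE\Big[y(H)\vee\max_{g\in\calG(H)}Z_g\Big]
=1-\int_{y(H)}^1\prod_{g\in\calG(H)}\big(1-f_g(z)\big)\,dz.
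\end{equation}
If $H$ is settled, then every policy $\sigma$ started from $H$, or from a history contained in $H$, satisfies
\begin{equation}\label{settled}
\bbE\big[(y^\sigma-y(H))^+\mid H\big]\le c\,\bbE[\tau^\sigma\mid H].
\end{equation}
\end{thm}

The table $f_g(t)$ has the four arguments used in \cite{CKF16}, namely two sites and two states, together with the level $t$. The bound is optimistic because it lets each gap choose its sample already knowing the best surrogate elsewhere. Our main result is that a real policy can make up for this advantage.

\begin{thm}\label{main}
From any history $H$, the policy $\pi$ in Algorithm \ref{alg} stops at a settled history, and
\begin{equation}\label{rate}
\bbE[y^\pi\mid H]\ge U(H),\qquad c\,\bbE[\tau^\pi\mid H]\le 38\,\big(\bbE[y^\pi\mid H]-y(H)\big).
\end{equation}
Consequently, for every $\epsilon\in(0,1)$,
\[
\bbE\Big[y^\pi-\frac{\epsilon c}{38}\,\tau^\pi\ \Big|\ H\Big]-y(H)\ \ge\ (1-\epsilon)\big(V(H,c)-y(H)\big).
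\]
\end{thm}

The policy picks a target level $m$ that about four surrogates are expected to exceed. It then works inside one gap, aiming at that target, until the gap has either no chance of reaching it or a very good one. We call this stretch of work an \emph{excursion}.

\begin{algorithm}[t]
\caption{Sampling policy for cost $c$. The history $H$ is updated after each sample.}\label{alg}
\begin{algorithmic}[1]
\STATE Tabulate $f_g(t)$ and $x(g,t)$ from (\ref{recursion}), in order of increasing gap length.
\WHILE{$H$ is not settled}
\STATE Let $y=y(H)$ and $\mu(t)=\sum_{g\in\calG(H)}f_g(t)$.
\STATE Let $m$ be the least level $\ge y$ with $\mu(m)\le4$, and $a$ the least level $\ge y$ with $\mu(a)\le16$.
\IF{$m=y$}
\STATE Choose $g\in\calG(H)$ with $f_g(y)>0$ and sample $x(g,y)$.
\ELSE
\STATE Choose $g\in\calG(H)$ with $f_g(m^-)>0$ and $f_g(a)\le4f_g(m^-)$. Set $\calD=\{g\}$ and $v=0$.
\WHILE{$v<m$ and $\frac12<\prod_{h\in\calD}\big(1-\frac18f_h(m^-)\big)<1$}
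\STATE Choose $h\in\calD$ with $f_h(m^-)>0$ and sample $x=x(h,m^-)$.
\STATE Replace $h$ in $\calD$ by the two new gaps, and replace $v$ by $v\vee u(Y_x)$.
\ENDWHILE
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The proofs rest on two lemmas about the \emph{gain} from a sample,
\[
\gamma_{g,x}(t)=\bbE[t\vee X_{g,x}]-\bbE[t\vee Z_g],\qquad t\in\calL.
\]

\begin{lem}\label{monotone}
For every gap $g$, site $x\in g$ and level $t$, we have $0\le\gamma_{g,x}(t)\le c$.
\end{lem}

\begin{lem}\label{best}
Let $t$ be a level with $f_g(t)>0$, and let $x=x(g,t)$. Then
\[
\gamma_{g,x}(t)=c,\qquad\gamma_{g,x}(t^+)\ge0.99\,c,\qquad\bbP(X_{g,x}>t)\ge f_g(t).
\]
\end{lem}

The lower bound in Lemma \ref{monotone} says that a sample aimed at one level does no harm at any other. It holds because the order of two observations is immaterial, and it is false for general branching decision processes. Both lemmas are proved in the appendix.

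\begin{proof}[\textbf{Proof of Theorem \ref{decomp}}]
The equality in (\ref{product}) follows from (\ref{tail}). Suppose we sample $x\in g$, and let $R$ be the maximum of $y(H)$ and the surrogates of the other gaps. The expected change in $U$ is $\bbE[\gamma_{g,x}(R)]$, which lies in $[0,c]$ by Lemma \ref{monotone}. Hence, under any policy, $U$ is a submartingale, and $U$ minus the cost paid so far is a supermartingale. Since $U\ge y$ at the final history, $V(H,c)\le U(H)$.

If $H$ is settled, then $U(H)=y(H)$. Starting from $H$ we can replay $\sigma$, looking up sites in $H$ free of charge. This takes at most $\tau^\sigma$ samples and ends with best value $y(H)\vee y^\sigma$. Thus $\bbE[y(H)\vee y^\sigma-c\tau^\sigma\mid H]\le y(H)$, which is (\ref{settled}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
We first check that the algorithm is well defined. The levels $a\le m$ exist because $\mu(1)=0$. If $m>y$, then $\mu(m^-)>4$. If no gap met the two conditions for an excursion, every gap would have $f_g(a)\ge4f_g(m^-)$, giving the contradiction $\mu(a)>16$. Each pass through the outer loop takes at least one sample, so the policy stops, and it does so at a settled history. There $U=y^\pi$. Since $U$ is a submartingale, the first inequality in (\ref{rate}) follows.

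For the second we use a potential in which most surrogates are discarded. Such thinning is familiar from contention resolution schemes \cite{CVZ14}. For a set $\calD$ of gaps and a level $v$, define
\[
M(\calD,v)=v\vee\max_{h\in\calD}B_hZ_h,\qquad\Phi(H)=\bbE\big[M(\calG(H),y(H))\big],
\]
where the $B_h$ are Bernoulli variables with mean $1/8$, independent of one another and of everything else. Then $\Phi(H)\ge y(H)$, with equality when $H$ is settled. It therefore suffices to prove the following claim:
\begin{quote}
A pass through the outer loop that takes $w$ samples in expectation increases $\Phi$ by at least $cw/38$ in expectation.
\end{quote}
All expectations below are conditional on the history at the start of the pass.

\emph{Step 1: a single sample.} Sampling $x\in h$ replaces $B_hZ_h$ by $\widetilde X=u(Y_x)\vee B_{h'}Z_{h'}\vee B_{h''}Z_{h''}$. If $X_{h,x}>z$, then one of its three terms exceeds $z$, and that term is retained with probability at least $1/8$. So $\bbP(\widetilde X>z)\ge\frac18\bbP(X_{h,x}>z)$, whereas $\bbP(B_hZ_h>z)=\frac18f_h(z)$. By (\ref{tail}) and Lemma \ref{monotone}, any independent $\calL$-valued variable $S$ satisfies
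\begin{equation}\label{onestep}
\bbE[S\vee\widetilde X]-\bbE[S\vee B_hZ_h]\ \ge\ \tfrac18\,\bbE[\gamma_{h,x}(S)]\ \ge\ 0.
\end{equation}

\emph{Step 2: the other gaps.} Let $g$ be the gap chosen in this pass, and let $R=M(\calG(H)\setminus\{g\},y)$. Since $1-f/8\ge(7/8)^f$ for $f\in[0,1]$, and $\mu(m)\le4$,
\[
\bbP(R\le m)\ge(7/8)^4>0.586.
\]
If $m=y$, this says that $\bbP(R=y)>0.586$. By (\ref{onestep}) with $S=R$ and Lemma \ref{best}, the one sample taken increases $\Phi$ by at least $0.586\,c/8$, and the claim holds.

Assume from now on that $m>y$. If $a=y$, then $\bbP(R<a)=0$. Otherwise $\mu(a^-)>16$, of which $g$ contributes at most $1$, so $\bbP(R<a)\le e^{-15/8}<0.154$. In both cases
\begin{equation}\label{window}
\bbP(a\le R\le m)>0.43.
\end{equation}

\emph{Step 3: progress at the target.} Let $M_0=B_gZ_g$. Let $M_1$ be $M(\calD,v)$ for the final $\calD$ and $v$ of the excursion, so that its law also averages over the observations made. Put
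\[
\Gamma(t)=\bbE[t\vee M_1]-\bbE[t\vee M_0],\qquad t\in\calL.
\]
The excursion leaves the other gaps untouched, so the expected increase in $\Phi$ is $\bbE[\Gamma(R)]$.

Apply (\ref{onestep}) to each sample of the excursion, with $S=t\vee M(\calD\setminus\{h\},v)$ for the current $\calD$ and $v$. Summing gives $\Gamma(t)\ge0$ at every level. For $t=m$, the condition of the inner loop ensures that $\bbP(S=m)>1/2$, and Lemma \ref{best} at level $m^-$ gives $\gamma_{h,x}(m)\ge0.99\,c$. Hence
\begin{equation}\label{target}
\Gamma(m)\ge0.99\,cw/16.
\end{equation}

\emph{Step 4: progress below the target.} This is not yet enough, because $R$ may rarely equal $m$. We show that $\Gamma(t)\ge\Gamma(m)$ for all levels $t\in[a,m]$. During the excursion, consider the probability of reaching the target \emph{without} thinning,
\[
p=1-\mathbf 1\{v<m\}\prod_{h\in\calD}\big(1-f_h(m^-)\big).
\]
It starts at $f_g(m^-)$, and by the last part of Lemma \ref{best} it is a submartingale. When the excursion ends, one of two things has happened. Either $M(\calD,v)\ge m$ with conditional probability at least $1/2$, or else $v<m$ and all $f_h(m^-)$ vanish, so that $p=0$. In both cases the conditional probability that $M(\calD,v)\ge m$ is at least $p/2$. Thus, for $a\le z<m$, the choice of $g$ gives
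\[
\bbP(M_1>z)\ \ge\ \bbP(M_1\ge m)\ \ge\ \tfrac12f_g(m^-)\ \ge\ \tfrac18f_g(a)\ \ge\ \bbP(M_0>z).
\]
By (\ref{tail}), for every level $t\in[a,m]$,
\[
\Gamma(t)-\Gamma(m)=\int_t^m\big(\bbP(M_1>z)-\bbP(M_0>z)\big)\,dz\ge0.
\]

Combining this with $\Gamma\ge0$, (\ref{window}) and (\ref{target}), we get
\[
\bbE[\Gamma(R)]\ge0.43\cdot0.99\,cw/16\ge cw/38.
\]
This proves the claim and hence (\ref{rate}). The last assertion of the theorem follows from (\ref{rate}) and Theorem \ref{decomp}.
\end{proof}

There are $O(n^2K^2)$ gaps, so the table takes $O(n^3K^3|\calL|)$ arithmetic operations, where $|\calL|=O(K+1/c)$. Each sample then takes $O(n|\calL|)$ operations. For rational inputs the numbers involved have polynomial length, as we verify in the appendix.

Sampling costs may also depend on the site. If site $x$ costs $c\kappa_x$ with $\kappa_x\ge1$, put $c\kappa_x$ in place of $c$ inside the inner maximum of (\ref{recursion}) and in the two lemmas. The proofs of Theorems \ref{decomp} and \ref{main} then apply with $\tau$ read as the sum of $\kappa_x$ over the sampled sites.

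Theorem \ref{main} compares policies at two different costs. For minimization, a standard doubling argument (compare \cite{CGMT23}) turns it into an approximation ratio at a single cost, which we normalize to $1$.

\begin{cor}\label{pandora}
Let $\lambda$ be a nonnegative function on states. For a policy $\sigma$ that starts with no observations and takes at least one sample, let $C^\sigma$ be $\tau^\sigma$ plus the smallest $\lambda(Y_x)$ it observes. There is a polynomial-time policy $\pi$ with $\bbE[C^\pi]\le309\,\bbE[C^\sigma]$ for every such $\sigma$.
\end{cor}

\begin{proof}
Let $J=\lceil\log_2n\rceil$. In phase $j=0,\dots,J-1$, run Algorithm \ref{alg} with $u=\mathbf 1\{\lambda\le2^j\}$ and $c=2^{-j-1}$, and then stop if some observed site has $\lambda\le2^j$. In phase $J$, sample every remaining site. Let $q_j$ be the probability of continuing past phase $j$, with $q_{-1}=1$ and $q_J=0$.

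On the event of continuing past phase $j<J$, apply (\ref{settled}) to $\sigma$ cut off after $2^j$ samples. It shows that $C^\sigma\le2^j$ has conditional probability at most $1/2$. Hence $q_j\le2\,\bbP(C^\sigma>2^j)$.

By (\ref{rate}), phase $j<J$ takes at most $76\cdot2^j(q_{j-1}-q_j)$ samples in expectation. Stopping there contributes at most $2^j(q_{j-1}-q_j)$ to the expected smallest $\lambda$. Phase $J$ takes at most $2^J$ samples and finds a value no larger than $C^\sigma$. Therefore
\[
\bbE[C^\pi]\le77\sum_{j=0}^J2^j(q_{j-1}-q_j)+\bbE[C^\sigma]
=77\Big(1+\sum_{j=0}^{J-1}2^jq_j\Big)+\bbE[C^\sigma].
\]
Since $\sum_{j\ge0}2^j\mathbf 1\{2^j<C^\sigma\}\le2C^\sigma-1$, this is at most $309\,\bbE[C^\sigma]$.
\end{proof}

In particular, when the optimal value of the function is known in advance, the expected sum of opportunity cost and sampling cost can be approximated within a constant factor.

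\section{Guarantees for the Budget-Constrained Problem}\label{budget}

Under a hard budget, we let the cost rise as the budget runs out. Define policies $\pi_s$ recursively. The policy $\pi_0$ stops at once. For $s\ge1$, the policy $\pi_s$ runs Algorithm \ref{alg} with $c=304/(s+1)$ and allows it $\lceil s/2\rceil$ samples. If the algorithm finishes, $\pi_s$ stops. Otherwise it continues as $\pi_{\lfloor s/2\rfloor}$ from the current history. Thus $\pi_s$ never takes more than $s$ samples, and it runs in time polynomial in $s$ and the size of the prior.

\begin{thm}\label{hard}
Let $\pi_s$ start from $H$. For every $T\ge1$ and every policy $\sigma$ that starts from a history contained in $H$ and takes at most $T$ samples,
\begin{equation}\label{shortfall}
\bbE\big[(y^\sigma-y^{\pi_s})^+\mid H\big]\le\frac{456\,T}{s+1}.
\end{equation}
In particular, $\bbE[y^{\pi_s}\mid H]\ge V_2(H,T)-456\,T/(s+1)$.
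\end{thm}

The policy does not need to know $T$. Moreover, (\ref{shortfall}) gives it no credit for realizations on which it beats $\sigma$, and in this form the order $T/s$ is the best possible even with unlimited computation. Indeed, let $T\le s$, and let the values be independent, equal to $1$ with probability $1/(2s)$ and to $0$ otherwise. Any policy with $s$ samples sees only zeros with probability at least $1/2$. If $\sigma$ samples $T$ random sites and $n$ is large, the left side of (\ref{shortfall}) is then at least $T/(6s)$.

\begin{proof}[\textbf{Proof of Theorem \ref{hard}}]
We use induction on $s$. The case $s=0$ holds because values lie in $[0,1]$. For $s\ge1$, by (\ref{rate}) the algorithm would take at most $38/c=(s+1)/8$ samples in expectation if left to finish. By Markov's inequality it is interrupted with probability at most $1/4$.

Condition on the history at which it finishes or is interrupted. If it finishes, (\ref{settled}) bounds the expected shortfall by $304\,T/(s+1)$. If it is interrupted, the induction hypothesis bounds it by $456\,T/(\lfloor s/2\rfloor+1)\le912\,T/(s+1)$. Finally, $\frac34\cdot304+\frac14\cdot912=456$.
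\end{proof}

Under an expected budget, we let the cost fall instead. Let $\pi^j$ run Algorithm \ref{alg} with costs $2^{-1},\dots,2^{-j}$ in succession, and let $\pi^0$ stop at once. The running time of $\pi^j$ is polynomial in $2^j$ and the size of the prior.

\begin{thm}\label{expected}
For every history $H$ and $s\ge0$, there is a policy $\pi$ that randomizes between $\pi^{j-1}$ and $\pi^j$ for some $j$, takes at most $s$ samples in expectation, and satisfies, for all $T>0$,
\[
\bbE[y^\pi\mid H]-y(H)\ \ge\ \big(1-e^{-s/(76T)}\big)\big(V_1(H,T)-y(H)\big).
\]
\end{thm}

For example, suppose that some policy has expected opportunity cost $\epsilon$ with $T$ samples. Then one of these policies has expected opportunity cost at most $2\epsilon$ with $76\,T\ln(1/\epsilon)$ samples in expectation.

\begin{proof}
Let $t_j$ be the expected number of samples of $\pi^j$, and let $d_j=(V_1(H,T)-\bbE[y^{\pi^j}\mid H])^+$ be its deficit. Averaging (\ref{settled}) over the final history of $\pi^j$ gives $d_j\le2^{-j}T$. This also holds for $j=0$, because $y^\sigma-y(H)\le\tau^\sigma$.

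Suppose we run $\pi^{j-1}$ and then, with probability $\theta$, the phase with cost $2^{-j}$. This adds $\Delta=\theta(t_j-t_{j-1})$ expected samples. By (\ref{rate}), it raises the expected best value by at least $2^{-j}\Delta/38\ge d_{j-1}\Delta/(76T)$. The resulting deficit is therefore at most $d_{j-1}e^{-\Delta/(76T)}$.

If $s\le t_j$ for some $j$, choose $j$ and $\theta$ so that the expected number of samples is $s$, and multiply these bounds over the phases. Otherwise take $j$ so large that no later phase ever samples. Such a $j$ exists because there are finitely many realizations of $Y$. Then $d_j=d_i\le2^{-i}T$ for all $i\ge j$, so $d_j=0$.
\end{proof}

\section{Lower Bounds}\label{lower}

We now show that neither a simpler policy nor a much sharper guarantee is available. The $k$-step lookahead policy repeatedly takes the first sample of a plan that maximizes the expected best value after $k$ more samples, or after its remaining budget if that is smaller. For $k=1$ this is expected improvement. A result of the following kind is known for active search \cite{J17}.

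\begin{prop}\label{lookahead}
For all $k,s\ge1$ and $\epsilon\in(0,1)$, there is a Markov prior with $V_2(k+1)=1$ on which $k$-step lookahead with $s$ samples has expected best value at most $\epsilon$.
\end{prop}

Searching the full decision tree computes $V_2(T)$ in time $I^{O(T)}$, where $I$ is the size of the input. The exponential time hypothesis (ETH) asserts that, for some $\eta>0$, satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{\eta N})$.

\begin{thm}\label{eth}
Assume ETH. There are constants $\epsilon_0,v_0,d>0$ such that no algorithm running in time $I^{O(1+T/(\log T)^d)}$ can distinguish Markov priors with $V_2(T)\ge v_0$ from those with $V_2((1+\epsilon_0)T)\le v_0-\epsilon_0$.
\end{thm}

The value of a policy can be estimated by simulation. So if ETH holds for randomized algorithms, no polynomial-time policy attains $V_2(T)-\epsilon_0/2$ with $(1+\epsilon_0)T$ samples for all Markov priors. By Theorem \ref{hard}, a larger constant multiple of $T$ does suffice.

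Both results use the following priors. A \emph{maze} with parameter $q$ is a finite rooted tree of \emph{rooms}. Each room has zero or more \emph{doors}, and behind each door lie $q$ rooms. Each door carries an independent \emph{pointer}, uniform on $\{1,\dots,q\}$, which selects one of the rooms behind it. A room is \emph{live} if the pointers along the path from the root lead to it. Some rooms other than the root are \emph{winning}.

In the \emph{maze game}, a player starts having reached the root. In each turn she opens a door of any room she has reached, learns its pointer, and reaches the room it selects. Let $\omega(T)$ be her best probability of reaching a winning room within $T$ turns.

To obtain a prior, take as sites the rooms without doors, in depth-first order. Let $Y_x$ record $x$ and the pointers of the doors on the path to $x$. Each pointer is visible on an interval of sites, and the pointers are independent, so $Y$ is a Markov chain. Set $u(Y_x)=1$ if some door on that path belongs to a live room and points to a winning room, and $u(Y_x)=0$ otherwise. An arbitrarily small perturbation makes $u$ injective, so Theorem \ref{eth} also applies when $Y$ is real-valued and $u$ is the identity.

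\begin{lem}\label{maze}
For this prior, $\omega(T)\le V_2(T)\le\omega(T)+T/q$.
\end{lem}

Lemma \ref{maze} and Proposition \ref{lookahead} are proved in the appendix. For Theorem \ref{eth} we build a maze with two branches. The player does best by finishing one path in each, with lengths that exactly fill her budget. Polynomial fingerprinting makes the lengths fit only if the two paths carry the same claim about a satisfying assignment. Random tags bind her to that assignment, in the spirit of Kilian's commitments \cite{Kil92}. The use of blocks of $\sqrt N$ variables follows \cite{AIM14}.

\begin{proof}[\textbf{Proof of Theorem \ref{eth}}]
The sparsification lemma \cite{IPZ01} and the quasi-linear PCP theorem \cite{Din07} give the following consequence of ETH. There are constants $\delta,d_0>0$ such that, given a 3-CNF formula with at most $N$ variables and at most $N$ clauses, no algorithm running in time $2^{O(N/(\log N)^{d_0})}$ can tell whether the formula is satisfiable or every assignment violates at least a fraction $\delta$ of its clauses. Fix such a formula, with $N$ large.

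\emph{Parameters.} Let $k=\lceil\sqrt N\rceil$, and index the variables by pairs $(i,j)\in\{1,\dots,k\}^2$. Set $L_*=\max(256,\lceil48/\delta\rceil)$ and $h=2^{L_*}$. A \emph{tag} is a string of $\lceil4\log_2k\rceil$ bits. A \emph{claim} $(i,j,v,e)$ consists of a variable, a bit and a tag. We encode claims with $L_1=\Theta(\log k)$ bits, where $L_1\ge L_*$.

As long as $L_r\ge L_*$, let $\bbF_r$ be the field with $2^{\lceil4\log_2L_r\rceil}$ elements, and encode triples of its elements with $L_{r+1}=3\lceil4\log_2L_r\rceil\le L_r/2$ bits. Let $\rho$ be the last index with $L_\rho\ge L_*$, so that $\sum_{r\le\rho}1/L_r\le2/L_*$. For $\alpha\in\{0,1\}^{L_r}$, let $P_\alpha$ be the polynomial over $\bbF_r$ with coefficients $\alpha$. Identify the strings of length $L_{\rho+1}$ with distinct integers in $\{1,\dots,h-1\}$. Put $D=2k$ and $D_r=\lceil D/L_r\rceil$.

\emph{The maze.} A \emph{move} of length $\ell$ begins in a room that has one door for each available choice. It continues through $\ell-1$ rooms with one door each. Its last pointer determines a uniform random \emph{coin} from a prescribed set. We take $q$ to be a common multiple of the sizes of all coin sets, with $k^4\le q\le k^{O(1)}$. Distinct moves use disjoint sets of doors. Two sequences of moves start at the root. The \emph{verifier} branch is as follows.
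\begin{enumerate}[label=(V\arabic*)]
\item Length $D$. Choose tags $e_1,\dots,e_k$. The coin is a clause.
\item Length $D$. Choose values for the variables of this clause that satisfy it. The coin is one of its three positions. If that position holds variable $(i,j)$, with chosen value $v$, set $\alpha_1=(i,j,v,e_i)$.
\item For each round $r=1,\dots,\rho$, a move of length $D_r$. Choose $\nu\in\bbF_r$. The coin is $t\in\bbF_r$. Set $\alpha_{r+1}=(\nu,t,P_{\alpha_r}(t))$.
\item A \emph{tail}, which is a move of length $(6h+\alpha)D$ with $\alpha=\alpha_{\rho+1}$. Its coin makes the final room winning, except with probability $2^{-h-\alpha}$.
\end{enumerate}
The \emph{prover} branch is as follows.
\begin{enumerate}[label=(P\arabic*)]
\item Length $1$. Choose an index $i$ and a block $w\in\{0,1\}^k$. The coin is a tag $e$.
\item For each round $r=1,\dots,\rho$, a move of length $D_r$ whose choice fixes a string $\beta_r$ and whose coin is $\nu_r\in\bbF_r$. For $r=1$, choose $j$ and set $\beta_1=(i,j,w_j,e)$. For $r>1$, choose $t\in\bbF_{r-1}$ and set $\beta_r=(\nu_{r-1},t,P_{\beta_{r-1}}(t))$.
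\item A tail whose choice fixes $\beta=\beta_{\rho+1}$ by the same rule. Its length is $(5h-\beta)D$. Its coin makes the final room winning, except with probability $2^{-h+\beta}$.
\end{enumerate}
No other room is winning. Let
\[
T=k+2D+2\sum_{r\le\rho}D_r+11hD,\qquad T'=T+k.
\]
For large $k$ we have $T'<12hD$, and hence $T'\ge(1+\frac1{24h})T$.

\emph{Satisfiable formulas.} The player makes one move (P1) for each of the $k$ blocks of a satisfying assignment. She enters the resulting tags in (V1) and follows the assignment in (V2). She then continues from the (P1) move for block $i$, with $\beta_1=\alpha_1$. She alternates between the two branches, starting with the prover, and copies each coin into the next choice on the other branch. This gives $\alpha=\beta$, and she completes both tails in exactly $T$ turns. Thus $\omega(T)\ge v_0:=1-4^{-h}$.

\emph{Formulas far from satisfiable.} Fix a deterministic player with $T'$ turns. Let $\bbP'$ be the law of the game when the last pointer of every tail is conditioned to lose. Under the original law, her probability of losing is the $\bbP'$-expectation of the product of the losing probabilities of the tails she completes.

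She cannot complete three tails, or two verifier tails, since either takes more than $12hD$ turns. One complete path in each branch takes
\[
T'-(D-1)+(\alpha-\beta)D
\]
turns, which requires $\alpha\le\beta$. Let $E$ be the event that she completes such a pair of paths with $\alpha=\beta$. The product of losing probabilities equals $4^{-h}$ on $E$, and it is at least $2\cdot4^{-h}$ in every other possible case. So she loses with probability at least $4^{-h}(2-\bbP'(E))$.

On $E$, at most $D-1$ turns are spent off the two paths. Hence only one move (V1) and one move (V2) are completed, and at most $1+L_r$ moves of round $r$ are completed in each branch.

Define an assignment $z$ just before the last door of the first completed move (V1) is opened. Its $i$th block is $w$ if an earlier move (P1) with choice $(i,w)$ returned the tag $e_i$, taking the first such move. If there is none, the block is zero. Consider three events.
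\begin{enumerate}[label=(\roman*)]
\item The first completed move (V2) that extends this move (V1) exists and yields a claim with $v=z_{ij}$. The clause is violated by $z$ with probability at least $\delta$, and in that case the chosen values disagree with $z$ in at least one of the three positions. So this event has probability at most $1-\delta/3$.
\item Some move (P1) returns a tag that an earlier move (P1) returned, or is made after the first completed move (V1) and returns one of its tags. This has probability at most $T'(T'+k)/k^4$, which is below $\delta/12$ for large $k$.
\item For some $r$, among the first $1+L_r$ completed moves of round $r$ in each branch, there are a verifier move and a prover move with $\alpha_r\ne\beta_r$, $\nu=\nu_r$ and $P_{\alpha_r}(t)=P_{\beta_r}(t)$. Here $\nu$ and $t$ are the choice and coin of the verifier move.
\end{enumerate}
To bound (iii), fix the ranks of the two moves in order of completion. Just before the later move is completed, everything in the condition is determined except its coin, which is uniform. If the prover move is later, only one value of its coin works. If the verifier move is later, at most $L_r-1$ values work. So (iii) has probability at most
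\[
\sum_{r\le\rho}(1+L_r)^2\,\frac{L_r}{L_r^4}\le\sum_{r\le\rho}\frac2{L_r}\le\frac4{L_*}\le\frac\delta{12}.
\]

Suppose that $E$ occurs but (ii) and (iii) do not. Since (iii) fails and $\alpha_{\rho+1}=\beta_{\rho+1}$, backward induction along the two paths gives $\alpha_1=\beta_1$. The move (P1) on the prover path therefore has index $i$ and tag $e_i$, and $w_j=v$. Since (ii) fails, this move preceded the completion of (V1), and it is the only one with that tag. So $w$ is the $i$th block of $z$, and (i) occurs. We conclude that $\bbP'(E)\le1-\delta/6$, and hence $\omega(T')\le v_0-4^{-h}\delta/6$.

\emph{Conclusion.} Since $T'/q\to0$, Lemma \ref{maze} gives the stated gap with $\epsilon_0=\min\{1/(24h),\,4^{-h}\delta/7\}$. The maze has depth $O(k)$, and the numbers of choices along any path multiply to at most $2^{O(k\log k)}$. So the chain has $2^{O(k\log k)}$ sites and states, and it can be written down in time $2^{O(k\log k)}$. As $T=\Theta(k)$, an algorithm as in the theorem with $d=d_0+1$ would distinguish the two kinds of formula in time $2^{O(N/(\log N)^{d_0})}$, a contradiction.
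\end{proof}

\section{Conclusion}\label{conclusion}

In one dimension, the Markov property is enough to make multi-step Bayesian optimization tractable up to a constant factor in the number of samples. This holds for the maximum as reward and under a hard budget. The computation is the gap recursion of \cite{CKF16} with one added variable, which stands for the best value available elsewhere. Fixed-depth lookahead does not achieve such a guarantee, and under ETH the factor cannot be removed.

Our constants are large, and we have not tested the policies numerically. The bound $U$ can be computed for any given prior, so it can also be used to bound the optimality gap of a heuristic. Two questions remain open. The first is whether $O(T\log(1/\epsilon))$ samples suffice to attain $V_2(T)-\epsilon$ efficiently under a hard budget. The second is whether the sum of opportunity cost and sampling cost can be approximated within a constant factor when the optimal value of the function is unknown.

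\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{monotone}}]
The upper bound is immediate from (\ref{recursion}). We prove the lower bound by induction on the length of $g$. If $W_g(t)=t$, it is trivial. Otherwise let $x^*=x(g,t)$, so that $\bbE[t\vee X_{g,x^*}]=W_g(t)+c$. We may assume $x\ne x^*$.

Observing both $x$ and $x^*$ splits $g$ into three gaps $g_1,g_2,g_3$. Let
\[
A=\bbE\big[t\vee u(Y_x)\vee u(Y_{x^*})\vee Z_{g_1}\vee Z_{g_2}\vee Z_{g_3}\big].
\]
We evaluate $A$ in two orders. First observe $x^*$. Let $h$ be the resulting gap that contains $x$, and let $S$ be the maximum of $t$, $u(Y_{x^*})$ and the surrogate of the other gap. Then $S$ is a level and $h$ is shorter than $g$, so the Markov property and the induction hypothesis give
\[
A=\bbE[t\vee X_{g,x^*}]+\bbE[\gamma_{h,x}(S)]\ge W_g(t)+c.
\]
Now observe $x$ first. The same identity, with the upper bound applied to the gain from $x^*$, gives $A\le\bbE[t\vee X_{g,x}]+c$. Hence $\bbE[t\vee X_{g,x}]\ge W_g(t)$.
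\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{best}}]
Since $f_g(t)>0$, we have $t<1$ and $W_g(t)>t$. So the maximum in (\ref{recursion}) is attained by the site $x$, and $\gamma_{g,x}(t)=c$. Both $Z_g$ and $X_{g,x}$ take values in $\calL$, so (\ref{tail}) gives
\[
\gamma_{g,x}(t^+)-c=(t^+-t)\big(f_g(t)-\bbP(X_{g,x}>t)\big).
\]
The right side is at least $-c/100$, which is the second assertion. The left side is at most $0$ by Lemma \ref{monotone}, which gives the third.
\end{proof}

\begin{proof}[\textbf{Size of the numbers in Algorithm \ref{alg}}]
Let $Q$ be a common denominator of the initial and transition probabilities, of $c$, of the levels, and of the reciprocals $1/(t^+-t)$. It can be chosen with length polynomial in $|\calL|$ and the input size. For a gap $g$ with end sites $i<j$, let $p_g$ be the probability of its right state given its left state, and put $F_g(t)=p_g\,\bbP(Z_g\le t)$. Then
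\[
p_g\,\bbP(X_{g,x}\le t)=\sum F_{g'}(t)F_{g''}(t),
\]
where the sum is over the possible states at $x$ whose value is at most $t$. Passing to $p_gW_g$ introduces one factor $Q$ in the denominator, and taking difference quotients introduces another. By induction, $Q^{3(j-i)-2}F_g(t)$ is an integer. Thus all entries of the table have polynomial length.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{maze}}]
A policy can imitate the opening of a door by sampling any site behind it. This proves the first inequality.

Conversely, given a policy, the player responds to each sampled site by following the path to that site. If the path leaves the reached rooms through an unopened door, she opens that door. Call the sample \emph{lucky} if the new pointer selects the next room on the path.

Before the first lucky sample, every pointer that the policy has seen belongs either to an opened door or to a room known not to be live. The player can simulate pointers of the second kind herself. Each newly opened door therefore has a fresh uniform pointer, so a lucky sample occurs with probability at most $T/q$. If none occurs, the policy sees value $1$ only when the player has reached a winning room.
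\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{lookahead}}]
Take a maze in which every room at depth at most $k$ has one door, and the winning rooms are those at depth $k+1$. Then $\omega(k+1)=1$ and $\omega(k)=0$. Append $s$ independent sites, each of value $1$ with probability $p=\epsilon/s$ and of value $0$ otherwise. Choose $q$ so that $k/q<p(1-p)^{k-1}$.

Suppose that only appended sites have been sampled, all with value $0$, and that the planning horizon is $i\le k$. By Lemma \ref{maze}, a plan that begins in the maze finds value $1$ with probability at most $1-(1-p)^{i-1}+k/q$. This is less than $1-(1-p)^i$, which is achieved by sampling $i$ appended sites. So the lookahead policy samples only appended sites until it sees value $1$, and it sees that value with probability at most $sp=\epsilon$.
\end{proof}

\end{document}
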